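\documentclass[onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZF}{{\mathbb Z}_4}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An infinite series of optimal binary codes\\
that are better than all linear and $\ZF$-linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every power $q\geq4$ of $4$ we construct a binary $(q^2-q+\sqrt q/2,\,2q^2,\,(q^2-q)/2)$ code. The series starts with the parameters $(13,32,6)$ of the extended Nadler code. For $q=4$, $q=16$ and all sufficiently large $q$, we prove that no binary code of the same size and minimum distance is shorter. For sufficiently large $q$, the minimum distance exceeds that of every linear code and every Gray image of a $\ZF$-linear code of the same length and size by more than $\sqrt q/22$.

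The proof rests on a new bound for large codes just outside the Plotkin range. This bound also shows that all but finitely many extended dualized Kerdock codes are shortest possible among $\ZF$-linear codes.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} \cite{KWZ}, Kiermaier, Wassermann and Zwanzger prove that the $(1988,2^{12},992)$ Gray image of the extended dualized Kerdock code $\hat{\mathcal K}^*_6$ is \emph{better-than-linear} (BTL): no binary linear code of that length and size reaches its minimum distance. The Gray images in this series lie just outside the Plotkin range. Their size $M$ is slightly larger than twice their length $n$, and their minimum distance $d$ falls short of $n/2$ by an amount of order $n^{1/4}$.

Behind the comparison with linear codes there are two more basic questions. How good can an arbitrary binary code be in this range? And do $\ZF$-linear codes reach this limit? We answer the first question for an infinite series of parameters, and for these the answer to the second one is no.

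We call a binary code \emph{optimal} if no binary code of the same size and at least the same minimum distance is shorter. By puncturing, an optimal code also has the largest minimum distance for its length and size.

\begin{theorem}\label{th:main}
For every power $q\geq4$ of $4$ there is a binary code $\NN_q$ with the parameters
\[
\Bigl(q^2-q+\frac{\sqrt q}{2},\;\;2q^2,\;\;\frac{q^2-q}{2}\Bigr).
\]
It is optimal for $q=4$, for $q=16$ and for all sufficiently large $q$.
\end{theorem}

We call a binary code \emph{abelian} if its words can be indexed by the elements of an abelian group so that the distance of $c_g$ and $c_h$ depends only on $g-h$. This covers linear codes and the Gray images of $\ZF$-linear codes \cite{HKCSS} and of ${\mathbb Z}_2\ZF$-additive codes.

\begin{theorem}\label{th:btl}
Let $q$ be a sufficiently large power of $4$. Every abelian code with the length and size of $\NN_q$ has minimum distance less than $(q^2-q)/2-\sqrt q/22$. Every abelian code with the size and minimum distance of $\NN_q$ has length at least $q^2-q+2^{-3/4}\sqrt q-1$.
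\end{theorem}

The statements for large $q$ follow from one bound.

\begin{theorem}\label{th:bound}
For every $\varepsilon>0$ there is an $M_0$ such that every binary $(n,M,d)$ code with $M\geq M_0$ and $M-2n\geq\frac54\sqrt M$ satisfies
\[
L:=1+\frac{(n-2d)M}{2d}\;\geq\;\Bigl(\frac M2\Bigr)^{1/4}-\varepsilon .
\]
If in addition the code is abelian, then $L\geq M^{1/4}-\varepsilon$.
\end{theorem}

Both constants are best possible. The codes $\NN_q$ have $L=(M/2)^{1/4}+1+o(1)$, and the Gray images of the extended dualized Kerdock codes have $L=M^{1/4}+1+o(1)$. Saving one coordinate would lower $L$ by about $2$, so the bound determines the length exactly. We also obtain results on two $\ZF$-linear series of \cite{KZ}.

\begin{theorem}\label{th:z4}
For all sufficiently large odd $k$, no abelian code with the size and minimum distance of the Gray image of $\hat{\mathcal K}^*_{k+1}$ is shorter than this Gray image. For all odd $k\geq3$, the Gray image of the dualized Teichm\"uller code $\mathcal T^*_{2,k}$ is optimal among all binary codes.
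\end{theorem}

The classical infinite series of optimal BTL codes come from Hadamard matrices, inside the Plotkin range \cite[Ch.~2]{MS}, and from the Preparata codes, whose minimum distance is $6$ \cite{Preparata,BT}. Bounds just outside the Plotkin range were studied by Tiet\"av\"ainen \cite{Tiet}. The closest earlier result that we know is due to Balla \cite{Balla}, who proves $M-2n=O(L^3)$. For the parameters of $\NN_q$ this gives only $n-2d=\Omega(n^{1/6})$. The exponent $1/4$ is known from a related problem: Jin, Milojevi\'c, Tomon and Zhang \cite{JMTZ} show that a regular graph on $N$ vertices which is far from a Tur\'an graph has second eigenvalue at least $N^{1/4-o(1)}$.

Our proof starts from Balla's approach by ranks and nonnegative combinations of codewords. We add a fourth power moment, which is estimated by a weighted form of the path count for graphs without $4$-cycles \cite{KST}. In an abelian code the two steps of a path can be interchanged, and this accounts for the factor $2$ between the two bounds. The count fails for codes that are almost closed under complements. For these we use a weighted form of Levenshtein's polynomial of degree three \cite{Lev}. Entrywise products are used in a similar spirit in \cite{RST,JMTZ}.

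\section{The codes $\NN_q$}\label{sec:codes}
An $(n,M,d)$ code is a set of $M$ binary words of length $n$ with mutual distances at least $d$. We write binary words over $\{1,-1\}$, so the distance of $c$ and $c'$ is $(n-\ip{c}{c'})/2$.

Let $q=r^2\geq4$ be a power of $4$, and let $\chi(x)=(-1)^{\operatorname{Tr}(x)}$ be the canonical additive character of $\FF_q$. Choose a bent function $\varphi\colon\FF_q\to\{1,-1\}$, see \cite{Rothaus}. This means that
\[
\tilde\varphi(u)=\frac1r\sum_{x}\varphi(x)\chi(ux)
\]
takes only the values $\pm1$. By Fourier inversion and Parseval's identity,
\begin{equation}\label{eq:bent}
\sum_u\tilde\varphi(u)\chi(ux)=r\varphi(x),\qquad
\sum_u\tilde\varphi(u)\tilde\varphi(u+v)=0\quad(v\neq0).
\end{equation}

\begin{definition}
The code $\NN_q$ has a word $\mathbf p_{x,y}$ for each point $(x,y)\in\FF_q^2$ and a word $\mathbf l_{a,b}$ for each line $y=ax+b$. The first $q^2-q$ coordinates are indexed by $(c,u)\in\FF_q^*\times\FF_q$, and
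\[
\mathbf p_{x,y}(c,u)=\varphi(x)\chi(ux+cy),\qquad
\mathbf l_{a,b}(c,u)=-\tilde\varphi(u+ca)\chi(cb).
\]
In $r/2$ further coordinates, all words $\mathbf p_{x,y}$ have the entry $1$ and all words $\mathbf l_{a,b}$ have the entry $-1$.
\end{definition}

Appending such a tail is the idea of Construction~X \cite[Ch.~18]{MS}. A tail of the same order of length occurs in the codes $\hat{\mathcal K}^*_{k+1}$.

\begin{lemma}\label{lem:code}
The code $\NN_q$ has the parameters stated in Theorem~\ref{th:main}.
\end{lemma}
\begin{IEEEproof}
Write $[\,\cdot\,]$ for the truth value of a statement. Summing first over $u$ and using (\ref{eq:bent}), the inner products on the first $q^2-q$ coordinates are
\begin{align*}
\ip{\mathbf p_{x,y}}{\mathbf p_{x',y'}}&=q\,[x=x']\,\bigl(q\,[y=y']-1\bigr),\\
\ip{\mathbf l_{a,b}}{\mathbf l_{a',b'}}&=q\,[a=a']\,\bigl(q\,[b=b']-1\bigr),\\
\ip{\mathbf p_{x,y}}{\mathbf l_{a,b}}&=-r\sum_{c\neq0}\chi\bigl(c(y+ax+b)\bigr)=r-rq\,[y=ax+b].
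\end{align*}
The tail adds $r/2$ in the first two cases and $-r/2$ in the third. So words with different labels have inner product $r/2$, $r/2-q$ or $r/2-rq$. Their distances are $(q^2-q)/2$, $q^2/2$ and $(q^2-q+rq)/2$.
\end{IEEEproof}

\begin{example}
The code $\NN_4$ has the distance enumerator $1+24X^6+3X^8+4X^{10}$ and the parameters $(13,32,6)$ of the extended Nadler code \cite{Nadler}. The code $\NN_{16}$ is a $(242,512,120)$ code with the distance enumerator $1+480X^{120}+15X^{128}+16X^{152}$.
\end{example}

Table~\ref{tbl} compares $\NN_q$ with the Gray images of the two $\ZF$-linear series, whose parameters are taken from \cite{KZ}.

\begin{table}[!h]
\renewcommand{\arraystretch}{1.3}
\caption{Three series of binary codes just outside the Plotkin range ($k\geq3$ odd)}
\label{tbl}
\centering
\begin{tabular}{c|c|c|c|c|l}
\hline
\bfseries code & $r$ & $M$ & $2d$ & $n-2d$ & \bfseries first members\\
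\hline\hline
$\NN_q$ & $\sqrt q$ & $2r^4$ & $r^4-r^2$ & $r/2$ & $(13,2^5,6)$, $(242,2^9,120)$, $(4036,2^{13},2016)$\\
$\hat{\mathcal K}^*_{k+1}$ & $2^{(k+1)/2}$ & $r^4$ & $r^4/2-r^2$ & $r/2$ & $(114,2^8,56)$, $(1988,2^{12},992)$\\
$\mathcal T^*_{2,k}$ & $2^{(k-1)/2}$ & $4r^4$ & $2r^4-2r^3-r^2$ & $r$ & $(14,2^6,6)$, $(372,2^{10},184)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Power moments}
Consider an $(n,M,d)$ code with $M>2n$. By the Plotkin bound, $\beta=(n-2d)/(2d)$ is positive. Dividing the codewords by $\sqrt{2d}$ gives vectors $x_1,\ldots,x_M$ with the Gram matrix
\begin{equation}\label{eq:gram}
I+\beta J-A .
\end{equation}
Here $J$ is the all-one matrix, $A_{ii}=0$, and $A_{ik}=d_{\rm Ham}(c_i,c_k)/d-1\geq0$ for $i\neq k$. The Cauchy--Schwarz inequality gives $A_{ik}\leq1+2\beta$. Lemmas~\ref{lem:mom} and~\ref{lem:comb} below use only that (\ref{eq:gram}) is a Gram matrix and that $A$ is nonnegative with zero diagonal.

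For a set $U$ of indices, let $A_U$ be the corresponding principal submatrix and put
\[
L_U=1+\beta|U|,\quad
\rho_i^U=\sum_{k\in U}A_{ik},\quad
D_i^U=\sum_{k\in U}A_{ik}^2,\quad
\Phi_U=\sum_{i\in U}(D_i^U-1),\quad
Q_U=\tr\,(A_U^2-I)^2 .
\]
Let $s(\theta)=(1-\theta)(1+\theta)^2$. If $\theta_1\geq\theta_2\geq\cdots$ are the eigenvalues of $A_U$, put $S_U=\sum_{i\geq2}s(\theta_i)$. When $U$ consists of all indices, we omit it and denote the eigenvalues by $\lambda_i$. Thus $L$ is the number in Theorem~\ref{th:bound}.

\begin{lemma}\label{lem:mom}
We have $0\leq\theta_1\leq L_U$ and $-L_U\leq\theta_i\leq1$ for $i\geq2$. Moreover,
\begin{gather}
0\leq S_U\leq(L_U-1)(L_U+1)^2-\Phi_U,\label{eq:S}\\
\sum_{i\in U}\Bigl((D_i^U-1)^2+(D_i^U)^2-\sum_{k\in U}A_{ik}^4\Bigr)\leq Q_U\leq L_U^4+(L_U+1)S_U .\label{eq:Q}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Since $I+\beta J-A_U$ is positive semidefinite, $\theta_1\leq L_U$ and $\theta_2\leq1$. Since $A_U$ is nonnegative, $|\theta_i|\leq\theta_1$. Now (\ref{eq:S}) follows from $\tr s(A_U)=-\Phi_U-\tr A_U^3\leq-\Phi_U$. The upper bound in (\ref{eq:Q}) follows from $(\theta^2-1)^2=(1-\theta)s(\theta)$. For the lower bound, sum the squares of the entries of $A_U^2-I$ and use $\bigl((A_U^2)_{kl}\bigr)^2\geq\sum_{i\in U}A_{ik}^2A_{il}^2$ for $k\neq l$.
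\end{IEEEproof}

Since $4\theta-\theta^2\leq4$, every real symmetric matrix $\Gamma$ satisfies
\begin{equation}\label{eq:rank}
4\operatorname{rank}\Gamma\geq4\tr\Gamma-\tr\Gamma^2 .
\end{equation}

\subsection{A cubic bound}
For the small cases and for $\mathcal T^*_{2,k}$ we use the following refinement of Balla's bound \cite[Th.~1]{Balla}.

\begin{lemma}\label{lem:cubic}
If $M>2n$, then $M(M-n)(M-2n)/n^2\leq(L-1)^2(L+2)$.
\end{lemma}
\begin{IEEEproof}
The matrix (\ref{eq:gram}) has rank at most $n$, so $I-A$ has at most $n$ positive eigenvalues. Hence $\lambda_1\geq1$ and $\lambda_i=1$ for $2\leq i\leq M-n$. Put $\sigma=(M-n)/n>1$. For $\lambda\leq1$ we have $(\lambda+\sigma)^2(\lambda-2\sigma)\leq0$, that is, $\lambda^3-3\sigma^2\lambda\leq2\sigma^3$. Therefore
\[
0\leq\tr(A^3-3\sigma^2A)\leq\lambda_1^3-3\sigma^2\lambda_1+(n\sigma-1)(1-3\sigma^2)+2n\sigma^3 .
\]
This gives $n(\sigma^3-\sigma)\leq\lambda_1^3-1-3(\lambda_1-1)=(\lambda_1-1)^2(\lambda_1+2)$, and $\lambda_1\leq L$.
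\end{IEEEproof}

\subsection{Nonnegative combinations}
Suppose that vectors $w_p$ have squared lengths at most $\delta+\beta$ and mutual inner products at most $\beta$. Then
\begin{equation}\label{eq:comb}
\Bigl|\sum_p y_pw_p\Bigr|^2\leq\delta|y|^2+\beta\Bigl(\sum_p y_p\Bigr)^2\qquad\text{for }y\geq0 .
\end{equation}
This applies to the $x_i$ with $\delta=1$. Parts (b) and (c) of the next lemma are variants of \cite[Lemmas~7 and~8]{Balla}.

\begin{lemma}\label{lem:comb}
Let $U$ be a set of indices.
\begin{itemize}
\item[(a)] If $y,z\geq0$ and $y$ is supported on $U$, then $y^TAz\leq y^Tz+\bigl(\sqrt{L_U-1}+\sqrt{L_U}\bigr)\sqrt L\,|y||z|$.
\item[(b)] For $i\in U$ we have $\bigl|x_i+\sum_{k\in U}A_{ik}x_k\bigr|^2\leq1-D_i^U+\beta(1+\rho_i^U)^2$.
\item[(c)] $\sum_{i\in U}\max(D_i-1,0)\leq20L_UL^2$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $y^TAz=y^Tz+\beta\sum_i y_i\sum_k z_k-\ip{\sum_i y_ix_i}{\sum_k z_kx_k}$. So (a) follows from (\ref{eq:comb}) and Cauchy--Schwarz. The coefficient vector $y$ in (b) has $|y|^2=1+D_i^U$ and $y^TAy\geq2D_i^U$, which proves (b). In particular, $D_i-1\leq\beta(1+\rho_i)^2$ for all $i$. Finally, apply (a) with $y=(\rho_i)_{i\in U}$ and the all-one vector $z$. This gives $\beta\sum_{i\in U}\rho_i^2\leq9L_UL^2$, and (c) follows.
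\end{IEEEproof}

\subsection{Short vectors}
\begin{lemma}\label{lem:short}
Let $w_1,\ldots,w_m$ have squared lengths $e_p\leq e$ and mutual inner products at most $\beta$. Put $X=\sum_pe_p$ and $Y=\sum_{p\neq p'}(\beta-\ip{w_p}{w_{p'}})^2$. Then for all $K\geq1$ and $\kappa>0$,
\[
(2-K^{-2})(Y-\beta^2m^2)\leq\bigl(K\beta m+\kappa\sqrt\beta\,X\bigr)^2+\bigl(\kappa^{-1}+\kappa e+K\sqrt\beta\bigr)^2X .
\]
\end{lemma}
\begin{IEEEproof}
Put $c_p=K\sqrt\beta+\kappa e_p$. For each ordered pair $(p,p')$, including $p=p'$, write $z=\ip{w_p}{w_{p'}}$ and $\mu=c_pc_{p'}\geq K^2\beta$. Consider
\[
F_{pp'}=\frac{(\beta-z)(z+\mu)^2}{\mu}=\beta\mu+2\beta z-\Bigl(2-\frac\beta\mu\Bigr)z^2-\mu z-\frac{z^3}{\mu}.
\]
The matrices $(z)$ and $(z^3)$ are positive semidefinite, the second one by Schur's product theorem. So the sums of $z$, of $\mu z$ and of $z^3/\mu$ over all pairs are nonnegative. Further, $F_{pp'}\geq0$ for $p\neq p'$, and $F_{pp}\geq-e_p(e_p/c_p+c_p)^2$. Summation gives
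\[
(2-K^{-2})\sum z^2-2\beta\sum z\leq\beta\Bigl(\sum_pc_p\Bigr)^2+\sum_pe_p\Bigl(\frac{e_p}{c_p}+c_p\Bigr)^2 .
\]
The claim follows, because $Y-\beta^2m^2\leq\sum z^2-2\beta\sum z$, $\sum z\geq0$ and $2-K^{-2}\geq1$.
\end{IEEEproof}

\section{Non-existence of shorter codes}
In this section we prove Theorem~\ref{th:bound}. Fix $0<\varepsilon\leq1$. Put $t=2$ in the general case and $t=1$ in the abelian case. Suppose that there are counterexamples with arbitrarily large $M$. All asymptotic notation refers to $M\to\infty$, with constants that may depend on $\varepsilon$.

Appending a common real coordinate to all $x_i$ increases $\beta$ and leaves $A$ unchanged. So we may assume that $x_i\in{\mathbb R}^{n+1}$ and that $L=1+\beta M$ satisfies
\begin{equation}\label{eq:M}
M=t(L+\varepsilon)^4\geq tL^4+4t\varepsilon L^3,\qquad 1-O(1/L)\leq t\beta L^3\leq1 .
\end{equation}
For any $U$, the Gram matrix $\Gamma_U$ of $(x_i)_{i\in U}$ has diagonal entries $1+\beta$. The squares of its other entries sum to at most $\beta^2|U|^2+|U|+\Phi_U$. Hence
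\begin{equation}\label{eq:GU}
4\tr\Gamma_U-\tr\Gamma_U^2\geq2|U|-\Phi_U-L_U^2 .
\end{equation}
With (\ref{eq:rank}) we get $\Phi\geq2(M-2n)-4-L^2>0$. Thus $\lambda_1>1$, and by (\ref{eq:S}) and Lemma~\ref{lem:comb}(c),
\begin{equation}\label{eq:basic}
S\leq(L-1)(L+1)^2\leq L^3+L^2,\qquad\sum_i|D_i-1|\leq40L^3 .
\end{equation}

\subsection{Entries of intermediate size}
Let $E=\{i: D_i>2\}$. Lemma~\ref{lem:comb}(c) gives $|E|\leq20(1+\beta|E|)L^2$, so $|E|=O(L^2)$.

\begin{lemma}\label{lem:path}
For $0<\tau\leq2$, the sum of $A_{ik}^4(1-A_{ik}^2)$ over all $i,k\notin E$ with $A_{ik}\leq\tau$ is at most $330\,\tau L^3$.
\end{lemma}
\begin{IEEEproof}
Let $H_{ik}=A_{ik}^3$ for these pairs and $H_{ik}=0$ otherwise. The row sums of $H$ are at most $2\tau$, and hence so is its spectral norm. The absolute values of the eigenvalues of $s(A)$ sum to $S-s(\lambda_1)\leq4L^3$. So $-\tr(Hs(A))\leq8\tau L^3$.

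For $i\neq k$, the walks $i,l,i,k$ and $i,k,l,k$ show that $(A^3)_{ik}\geq A_{ik}(D_i+D_k-A_{ik}^2)$. As $-s(A)=A^3+A^2-A-I$, it follows that
\[
-s(A)_{ik}\geq A_{ik}\bigl(1-A_{ik}^2-|D_i-1|-|D_k-1|\bigr).
\]
Multiply by $H_{ik}$ and sum. Since $\sum_kH_{ik}A_{ik}\leq2\tau^2$, the sum in the lemma is at most $8\tau L^3+160\tau^2L^3$ by (\ref{eq:basic}).
\end{IEEEproof}

Put $a_i=\max_{k\notin E}A_{ik}$ for $i\notin E$, and $a_i=0$ for $i\in E$. From now on let
\[
U=\{i\notin E: a_i\leq\varepsilon/500\},
\]
and let $W$ be the complement of $U$. Lemma~\ref{lem:path} with $\tau=\varepsilon/500$ gives
\begin{equation}\label{eq:h}
\sum_{i,k\in U}A_{ik}^4\leq\varepsilon L^3 .
\end{equation}
Next take $\tau=2$. A row outside $E$ has at most one entry larger than $1$, and this entry is at most $1+2\beta$. So the negative terms in Lemma~\ref{lem:path} have total size $O(L)$. Since $a_i>\varepsilon/500$ on $W\setminus E$, we obtain
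\begin{equation}\label{eq:a}
\sum_{i\in W}|1-a_i^2|=O(L^3).
\end{equation}

\subsection{Rows without a large entry}
\begin{lemma}\label{lem:U}
$|U|=O(L^3)$.
\end{lemma}
\begin{IEEEproof}
We may assume that $U$ is not empty.

\emph{The abelian case.} Here $A_{gh}=\alpha(g-h)$ for an even function $\alpha$ on the group. So $U$ contains all indices, and all $D_i$ have a common value $D\geq1$. In $(A^2)_{g0}=\sum_v\alpha(v)\alpha(g-v)$, the terms for $v$ and $g-v$ are equal. Hence
\[
\bigl((A^2)_{g0}\bigr)^2\geq2\sum_v\alpha(v)^2\alpha(g-v)^2-\sum_{2v=g}\alpha(v)^4 .
\]
The sum of the right hand side over $g\neq0$ is at least $2D^2-3\sum_v\alpha(v)^4$. So $Q\geq2M-3\varepsilon L^3$ by (\ref{eq:h}). But (\ref{eq:Q}) and (\ref{eq:basic}) give $Q\leq L^4+(L^2-1)^2\leq2L^4$, contradicting (\ref{eq:M}).

\emph{The general case.} Let $\eta=\sum_{i\in W,\,k\in U}A_{ik}^2$, so that $\Phi_U=\Phi-\sum_{i\in W}(D_i-1)-\eta$. For $i\in W\setminus E$, the entry $a_i$ lies in a column of $W$. Hence $\eta\leq\sum_{i\in W}(D_i-a_i^2)$. Using first (\ref{eq:basic}) and (\ref{eq:a}), and then Lemma~\ref{lem:comb}(c), we get the two bounds
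\begin{equation}\label{eq:PhiU}
\Phi_U\geq-O(L^3),\qquad\Phi_U\geq-|W|-40L_WL^2 .
\end{equation}
By (\ref{eq:Q}), (\ref{eq:h}) and $(D_i^U)^2\geq1+2(D_i^U-1)$,
\begin{equation}\label{eq:Qlow}
Q_U\geq|U|+2\Phi_U-\varepsilon L^3 .
\end{equation}

Let $\Theta$ be the multiset of eigenvalues of $A_U$ below $-1$. Let $Q^0$ be the contribution to $Q_U$ of the $\theta_i\in[-1,1]$ with $i\geq2$, and let $S^0$ be the contribution to $S$ of the $\lambda_i\in[-1,1]$. The function $s$ decreases on $(-\infty,-1]$, so eigenvalue interlacing gives
\begin{equation}\label{eq:inter}
S^0+\sum_{\theta\in\Theta}s(\theta)\leq S\leq L^3+L^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:Qup}
Q_U\leq L_U^4+\sum_{\theta\in\Theta}(1-\theta)s(\theta)+Q^0,
\end{equation}
where $Q^0\leq2S_U=O(L^3)$ by (\ref{eq:S}) and (\ref{eq:PhiU}). Together, (\ref{eq:PhiU})--(\ref{eq:Qup}) yield $|U|\leq L_U^4+L_UL^3+O(L^3)$. With $u=|U|/M$ we have $L_U=uL+O(1)$, and so
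\[
2u\leq u^4+u+O(1/L).
\]
Thus $|U|=O(L^3)$ or $|W|=O(L^3)$, and it remains to exclude the second case.

Assume $|W|=O(L^3)$. Then $L_W=O(1)$, and (\ref{eq:PhiU}) and (\ref{eq:Qlow}) give
\begin{equation}\label{eq:Qfine}
Q_U\geq M-3|W|-\varepsilon L^3-O(L^2).
\end{equation}
By (\ref{eq:Qup}), $\sum_\Theta(1-\theta)s(\theta)\geq L^4-O(L^3)$. Since $1-\theta\leq L+1$, comparison with (\ref{eq:inter}) shows
\[
S^0=O(L^2),\qquad\sum_{\theta\in\Theta}(L+\theta)s(\theta)=O(L^3).
\]
The smallest member of $\Theta$ contributes at most $L_U^4$ to $Q_U$. Every other member has $s(\theta)\leq S/2$, and hence $\theta\geq-0.9L$. So the values $s(\theta)$ of these other members sum to $O(L^2)$. Each of them is therefore $O(L^{2/3})$ in absolute value, and together they contribute $O(L^{8/3})$ to $Q_U$.

For $0\leq y<1$, the set of all $\theta\in[-1,1]$ with $(\theta^2-1)^2>y$ is an interval. By interlacing, it contains at most $|W|$ more eigenvalues of $A_U$ than of $A$. Integration over $y$ gives $Q^0\leq2S^0+|W|$.

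Finally, $L_U=L-\beta|W|$ and (\ref{eq:M}) give $2L_U^4=2L^4-4|W|+O(L^2)$. Altogether,
\[
Q_U\leq2L^4-3|W|+O(L^{8/3}).
\]
With (\ref{eq:Qfine}) we arrive at $M\leq2L^4+\varepsilon L^3+O(L^{8/3})$, which contradicts (\ref{eq:M}).
\end{IEEEproof}

\subsection{Almost complementary pairs}
Put $\delta=L^{-1/5}$, and call $p=\{i,i'\}$ a \emph{pair} if $A_{ii'}\geq1-2\delta$. Different pairs are disjoint, because pairs $\{i,i'\}$ and $\{i,i''\}$ would give
\[
|2x_i+x_{i'}+x_{i''}|^2\leq6+16\beta-8(1-2\delta)<0 .
\]
Let $m\leq M/2$ be the number of pairs, and let $Z$ be the set of unpaired indices. By (\ref{eq:a}) and Lemma~\ref{lem:U}, $|Z|=O(L^3/\delta)$. So $L_Z=O(L^{1/5})$.

For a pair $p=\{i,i'\}$ and an index $k\notin p$, put
\[
w_p=\frac{x_i+x_{i'}}2,\qquad
e_p=|w_p|^2=\frac{1-A_{ii'}}2+\beta,\qquad
b_{pk}=\beta-\ip{w_p}{x_k}=\frac{A_{ik}+A_{i'k}}2 .
\]
Set $b_{pk}=0$ for $k\in p$. We have $e_p\leq\delta+\beta$. For different pairs $p$ and $p'=\{k,k'\}$, put
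\[
B_{pp'}=\beta-\ip{w_p}{w_{p'}}=(b_{pk}+b_{pk'})/2\geq0 .
\]
So (\ref{eq:comb}) and Lemma~\ref{lem:short} apply to the vectors $w_p$. Define
\[
X=\sum_pe_p,\quad
Y=\sum_{p\neq p'}B_{pp'}^2,\quad
V=\frac12\sum_p\sum_{k\notin Z}b_{pk}^2,\quad
R=\sum_p\sum_{k\in Z}b_{pk}^2,\quad
T=4L_Z^3-\Phi_Z .
\]
In general $V\leq2Y$. In the abelian case, the pairs are the cosets of a subgroup of order $2$. Then $Z$ is empty, $b_{pk}=b_{pk'}$ and $V=Y$. Thus $V\leq tY$ in both cases.

Now split $\Phi=\sum_{i,k}A_{ik}^2-M$ according to the pairs. From $A_{ii'}=1-2(e_p-\beta)$ and $A_{ik}^2+A_{i'k}^2\leq4b_{pk}^2$ for $k\notin p$, we get
\begin{equation}\label{eq:split}
0<\Phi\leq\Phi_Z+8V+8R-(8-o(1))X+O(L).
\end{equation}

\begin{lemma}\label{lem:V}
$V\leq0.92X+O(L^2)$.
\end{lemma}
\begin{IEEEproof}
First let $X\leq L^3/3$, so that $\beta X\leq1/(3t)$. Lemma~\ref{lem:short} with $K=3$ and $\kappa=\sqrt2$ gives
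\[
\tfrac{17}9Y\leq\bigl(2\beta X+\tfrac12+o(1)\bigr)X+O(L^2).
\]
Hence $V\leq tY\leq(\frac{15}{17}+o(1))X+O(L^2)$.

Now let $X\geq L^3/3$. For $p=\{i,i'\}$ put $\sigma_p=\sum_{k\notin Z}b_{pk}\leq(\rho_i+\rho_{i'})/2$. As $A$ has spectral norm at most $L$, we have $\beta\sum_p\sigma_p\leq L^2$ and $\beta\sum_p\sigma_p^2\leq L^3/2$. By Cauchy--Schwarz and (\ref{eq:comb}),
\[
2V=\beta\sum_p\sigma_p-\sum_p\Bigl\langle w_p,\sum_{k\notin Z}b_{pk}x_k\Bigr\rangle\leq L^2+\sqrt{X(2V+L^3/2)} .
\]
So $v=V/X$ satisfies $2v\leq\sqrt{2v+3/2}+o(1)$. This gives $v\leq(1+\sqrt7)/4+o(1)<0.92$.
\end{IEEEproof}

\subsection{The unpaired codewords}
\begin{lemma}\label{lem:Z}
We have $X=O(L^2)$ and $4R+\Phi_Z\leq(t-1)L^2+o(L^2)$.
\end{lemma}
\begin{IEEEproof}
For $k\in Z$ put
\[
f_k=x_k+\sum_{l\in Z}A_{kl}x_l,\qquad g_k=\sum_pb_{pk}w_p,\qquad\pi_k=\sum_pb_{pk},
\]
and let $\Pi=\beta\sum_{k\in Z}\pi_k^2$. Apply Lemma~\ref{lem:comb}(a) to $y=(\pi_k)_{k\in Z}$ and the indicator vector $z$ of the paired indices. Here $y^Tz=0$ and $y^TAz=2|y|^2$, so
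\begin{equation}\label{eq:Pi}
4\Pi\leq\bigl(\sqrt{L_Z-1}+\sqrt{L_Z}\bigr)^2L^2\leq4L_ZL^2 .
\end{equation}
The spectral norm of $A_Z$ is at most $L_Z$, so $\beta\sum_{k\in Z}(1+\rho_k^Z)^2\leq4L_Z^3$. Lemma~\ref{lem:comb}(b) now gives $\sum_k|f_k|^2\leq T$, and (\ref{eq:comb}) gives $\sum_k|g_k|^2\leq\delta R+\Pi$. Further,
\[
-\ip{f_k}{g_k}\geq\sum_pb_{pk}^2-\beta(1+\rho_k^Z)\pi_k .
\]
The subtracted terms sum to at most $\sqrt{4L_Z^3\Pi}=o(L^2)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:R}
R\leq\sqrt{T(\delta R+\Pi)}+o(L^2).
\end{equation}
Using $\sqrt{ab}\leq a/32+8b$, we find $8R\leq T/2+O(L_ZL^2)$. Inserting this and Lemma~\ref{lem:V} into (\ref{eq:split}) shows that
\begin{equation}\label{eq:XTR}
X+T+R=O(L_ZL^2).
\end{equation}

Next we improve the bound on $|Z|$. All entries of $A_Z$ are less than $1-2\delta$. So for $k\in Z$ and $D=D_k^Z$ we have $\sum_{l\in Z}A_{kl}^4\leq\min\{D^2,(1-2\delta)D\}$. Distinguishing $D\leq1-\delta$ and $D>1-\delta$, we see that each summand on the left of (\ref{eq:Q}), taken for the set $Z$, is at least $\delta^2$. Also $S_Z\leq T$ by (\ref{eq:S}). Hence
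\[
\delta^2|Z|\leq L_Z^4+2L_ZT=O(L_Z^2L^2).
\]
It follows that $|Z|=O(L^{14/5})$ and $L_Z=1+o(1)$.

Now $X$, $T$ and $R$ are $O(L^2)$ by (\ref{eq:XTR}), and $4\Pi\leq L^2+o(L^2)$ by (\ref{eq:Pi}). Using $4\sqrt{ab}\leq a+4b$ in (\ref{eq:R}), we obtain $4R\leq T+L^2+o(L^2)$. This proves the second claim for $t=2$. For $t=1$ the set $Z$ is empty, and $4R+\Phi_Z=0$.
\end{IEEEproof}

\subsection{The remaining rank estimate}
Since $X=O(L^2)$, Lemma~\ref{lem:short} with $K=1$ and $\kappa=\delta^{-1/2}$ gives
\begin{equation}\label{eq:Y}
Y\leq2\beta^2m^2+o(L^2)\leq\tfrac12L^2+o(L^2).
\end{equation}
For each pair $p=\{i,i'\}$ put $u_p=(x_i-x_{i'})/\sqrt2$. For $p'\neq p$ and $k\in Z$ we have
\[
|u_p|^2=2-2(e_p-\beta),\qquad
|\ip{u_p}{u_{p'}}|\leq2B_{pp'},\qquad
|\ip{u_p}{x_k}|\leq\sqrt2\,b_{pk}.
\]
Apply (\ref{eq:rank}) to the Gram matrix of all $u_p$ together with all $x_k$, $k\in Z$. The diagonal entries of the $u_p$ contribute $4m-4\sum_p(e_p-\beta)^2=4m-o(L^2)$. The block of $Z$ is estimated in (\ref{eq:GU}). Therefore
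\[
4(n+1)\geq4m+2|Z|-\Phi_Z-4Y-4R-o(L^2).
\]
Since $2m+|Z|=M$, Lemma~\ref{lem:Z} and (\ref{eq:Y}) give
\[
M-2n\leq\frac{t+1}2L^2+o(L^2)=\Bigl(\frac{t+1}{2\sqrt t}+o(1)\Bigr)\sqrt M .
\]
For $t\in\{1,2\}$ the constant is less than $1.07$. This contradicts $M-2n\geq\frac54\sqrt M$, and Theorem~\ref{th:bound} is proved.

\section{Application to the three series}
We use Theorem~\ref{th:bound} with $\varepsilon=1/2$, and $r$ has the meaning given in Table~\ref{tbl}. A code can be padded with constant coordinates, and an abelian code stays abelian. So to exclude shorter codes, it suffices to exclude a code that is shorter by exactly one coordinate.

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Existence is Lemma~\ref{lem:code}. A code shorter by one coordinate has $M-2n=2q-r+2$, which exceeds $\frac54\sqrt M=\frac54\sqrt2\,q$ for large $q$. It has
\[
L=1+\frac{(r-2)q}{q-1}=r-1+o(1),
\]
whereas $(M/2)^{1/4}=r$. For large $q$ this contradicts Theorem~\ref{th:bound}. A $(12,32,6)$ code violates the Plotkin bound. For a $(241,512,120)$ code, the left hand side in Lemma~\ref{lem:cubic} exceeds $60$ and the right hand side is less than $24$.
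\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:btl}]
A counterexample to either statement has $M-2n\geq2q-2r$. So for large $q$, Theorem~\ref{th:bound} gives $L\geq2^{1/4}r-1/2$. A counterexample to the first statement has $n-2d\leq13r/22$ and $L\leq(13/11+o(1))r$, but $13/11<2^{1/4}$. A counterexample to the second one has $L\leq2^{1/4}r-1+o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:z4}]
A code shorter by one coordinate than the Gray image of $\hat{\mathcal K}^*_{k+1}$ has $M=r^4$, $M-2n=2r^2-r+2$ and $L=r-1+o(1)$. For large $k$ it cannot be abelian, by Theorem~\ref{th:bound}.

A code shorter by one coordinate than the Gray image of $\mathcal T^*_{2,k}$ has $M=4r^4$ and $n<2r^3(r-1)$. So the left hand side in Lemma~\ref{lem:cubic} exceeds $8r^4(r+1)/(r-1)^2>8r^3+24r^2$. For $r\geq4$ we have
\[
L-1=2r+\frac{2r}{2r^2-2r-1}<2r+\frac12,
\]
so the right hand side is less than $8r^3+18r^2+8r+1$, a contradiction. For $r=2$ the left hand side exceeds $384$ and the right hand side is less than $238$.
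\end{IEEEproof}

\bigskip
We have not made $M_0$ explicit, and we have proved optimality of the length and the minimum distance, not of the size. This leaves two open questions. Is $\NN_q$ optimal for every $q$, and in particular, is there no $(4035,8192,2016)$ code? And is $2q^2$ the largest size of a binary code with the length and minimum distance of $\NN_q$?

\end{document}
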